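# Inexact Class Distributions and the Limits of Bounded Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bounded general adjustment (BGA) changes the predictions of a probabilistic classifier so that their average matches the class distribution of shifted data. Its guarantee assumes that this distribution is known exactly, and its tolerance of estimation error has been studied through experiments.

This paper determines the worst-case price of such error for Brier score. There are $k$ classes and the estimate is within total variation distance $\varepsilon$ of the truth. The price is the loss in excess of BGA with the exact distribution, maximized over predictions, labels and dataset sizes. With $m=\min\{k,1/\varepsilon\}$, the smallest price attainable by any procedure is $(2+o(1))\,\varepsilon\ln m/\ln\ln m$ as $m\to\infty$. It is attained by a simple discounting step, applied after BGA, which needs to know $\varepsilon$.

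BGA run on the estimate is asymptotically optimal when $k\ge1/\varepsilon$ and $\varepsilon\to0$. For fixed $k$ and $\varepsilon\to0$, however, it pays $(2\sqrt k+O(1))\varepsilon$. In that regime its dependence on the number of classes can be improved from $\sqrt k$ to $\ln k/\ln\ln k$, and no further.

**Keywords:** dataset shift, probabilistic classification, adjustment, Brier score, minimax regret, lower bounds

## 1 Introduction

A probabilistic classifier gives each instance a vector of class probabilities. When the data change after training, the average of these vectors often stops agreeing with the class distribution. A diagnostic model moved to a new hospital, for example, may predict a disease less often than it occurs there. Restoring the agreement is called *adjustment* [Kull and Flach, 2015].

Two general methods were introduced in the thesis "Dataset Shift and the Adjustment of Probabilistic Classifiers" [Heiser, 2018] and published in [Heiser et al., 2019]. Unbounded general adjustment (UGA) moves to the nearest predictions with the right average. Bounded general adjustment (BGA) also requires the results to be probabilities. Given the exact class distribution, neither increases the loss it is built for, and BGA does at least as well as UGA. Nothing is assumed about the classifier or the pattern of shift.

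But a practitioner usually has only an estimate of the class distribution. Both works examined this case experimentally, which leaves several questions. How much of the benefit of BGA can a small error destroy? Does the answer grow with the number of classes? Could another procedure make better use of the same estimate, and by how much?

This paper answers these questions for Brier score. Of the two losses in those experiments, it is the one for which BGA and UGA differ. Put $\Lambda(x)=\ln x/\ln\ln x$ for $x\ge e^e$, and $\Lambda(x)=e$ for smaller $x$. Table 1 gives the results. The optimal procedure is termed discounted general adjustment (DGA).

| Procedure | All $k\ge2$ and $0<\varepsilon\le\frac12$ | Leading constant |
|---|---|---|
| BGA on the estimate | $\Theta(\varepsilon\min\{\sqrt k,\Lambda(1/\varepsilon)\})$ | $(2\sqrt k+O(1))\varepsilon$ for fixed $k$, $\varepsilon\to0$ |
| Best possible, attained by DGA | $\Theta(\varepsilon\Lambda(m))$ | $(2+o(1))\varepsilon\Lambda(m)$ as $m\to\infty$ |

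Table 1. Worst-case Brier score in excess of BGA with the exact class distribution. Here $m=\min\{k,1/\varepsilon\}$. Implied constants are absolute, and the $o(1)$ is bounded in terms of $m$ alone.

In Section 2, the problem is defined and earlier work is reviewed. In Section 3, adjustments to two different class distributions are compared. In Section 4, DGA is defined and the upper bounds are proved. In Section 5, the matching lower bounds are constructed. Section 6 concludes the paper.

## 2 Errors Happen

In Section 2.1, adjustment is recalled. In Section 2.2, the price of an error is defined. In Section 2.3, related results are discussed.

### 2.1 Adjustment for Brier Score

A dataset has $n$ instances and $k\ge2$ classes. The predictions $p$ and the true posterior probabilities $q$ are $n\times k$ matrices whose rows are probability vectors. One-hot labels are a special case of $q$. Write $\mathbb E_i$ for the average over rows, and
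$$\bar x=\mathbb E_i\,x_i,\qquad \langle x,z\rangle=\mathbb E_i\sum_j x_{ij}z_{ij},\qquad \|x\|^2=\langle x,x\rangle .$$
The class distribution is $\pi=\bar q$. The expected Brier score of predictions $b$ equals $\|b-q\|^2$ plus a term that does not depend on $b$. The unit vector of class $j$ is $e_j$, and $z^\pm=\max\{\pm z,0\}$.

**Definition 1** (BGA for Brier Score [Heiser, 2018]). *Let $Q^\circ_\pi$ be the set of matrices $a$ whose rows are probability vectors and for which $\bar a=\pi$. Then*
$$\alpha^\circ(p,\pi)=\arg\min_{a\in Q^\circ_\pi}\|p-a\|^2 .$$

### 2.2 The Price of an Error

The error of an estimate $\hat\pi$ is $\mathrm{TV}(\pi,\hat\pi)=\frac12\sum_j|\pi_j-\hat\pi_j|$. If it is at most $\varepsilon$, then every $f\in\mathbb R^k$ satisfies
$$\Big|\sum_jf_j(\hat\pi_j-\pi_j)\Big|\le(\max f-\min f)\,\varepsilon. \tag{1}$$
Throughout, $0<\varepsilon\le\frac12$ and $m=\min\{k,1/\varepsilon\}$.

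**Definition 2** (Regret). *A procedure receives $p$, $\hat\pi$ and $\varepsilon$, and outputs any $b\in\mathbb R^{n\times k}$. Its regret is*
$$\mathrm{Reg}(b,q)=\|b-q\|^2-\|\alpha^\circ(p,\bar q)-q\|^2,$$
*taken in expectation if the procedure is randomized. Its worst-case regret is the supremum over all $n,p,q,\hat\pi$ with $\mathrm{TV}(\bar q,\hat\pi)\le\varepsilon$. This is denoted $R_{\rm BGA}(k,\varepsilon)$ for plug-in BGA, which outputs $\alpha^\circ(p,\hat\pi)$. The infimum over all procedures is denoted $R^*(k,\varepsilon)$.*

The same question for UGA is easy. For Brier score, UGA adds $\pi-\bar p$ to every row. Using $\hat\pi$ instead costs exactly $\sum_j(\hat\pi_j-\pi_j)^2\le2\varepsilon^2$ relative to exact UGA. Everything that follows is therefore caused by the nonnegativity constraints.

A procedure that knows nothing about the size of the error has little choice.

**Proposition 3.** *If a procedure does not use $\varepsilon$ and has regret at most zero whenever $\hat\pi=\pi$, then it is plug-in BGA.*

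*Proof.* Given $p$ and $\hat\pi$, take $q=\alpha^\circ(p,\hat\pi)$. The regret is $\|b-q\|^2$, so $b=q$. □

### 2.3 Earlier Work

**Prior Probability Shift.** The correction of [Saerens et al., 2002] has been analyzed with estimated class proportions. Calibration bounds are given in [Podkopaev and Ramdas, 2021], and mean squared error bounds for two classes in [Sun et al., 2023]. These results assume that the class-conditional distributions do not change. No such assumption is made here.

**Regularized Transport.** BGA for Brier score is a quadratically regularized optimal transport problem with cost proportional to $-p$. The form of its solution in Proposition 4 is standard [Blondel et al., 2018]. Hölder stability of regularized transport plans is proved in [Bayraktar et al., 2022]. Stability of the potentials, plans and supports in the quadratic case is studied in [González-Sanz and Nutz, 2026]. Those results compare two optimizers, whereas $R^*$ concerns all procedures. In the present setting, the usual strong convexity argument gives a distance of $O(\sqrt\varepsilon)$ between the optimizers, and hence regret $O(\sqrt\varepsilon)$.

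**Borrowed Ideas.** Lemma 5 adapts the level-set argument showing that a unit electrical current sends at most one unit through any edge (see [Lyons and Peres, 2016]). DGA has the form of absolute discounting in language modelling [Ney et al., 1994], with a different rule for choosing the discounts. Theorem 14 uses the usual method of bounding a worst case by an average.

## 3 Comparing Two Adjustments

In this section, regret is bounded through the Lagrange multipliers of BGA.

**Proposition 4.** *A matrix $a\in Q^\circ_\pi$ equals $\alpha^\circ(p,\pi)$ if and only if*
$$a_{ij}=(p_{ij}+g_i-u_j)^+$$
*for some $g\in\mathbb R^n$ and $u\in\mathbb R^k$. These can be chosen with $\min_ju_j=0$, $\max_ju_j\le2$ and all $g_i\ge0$.*

*Proof.* The formula restates the Karush-Kuhn-Tucker conditions. They are necessary and sufficient because the objective is convex and the constraints are linear.

Add a common constant to $g$ and $u$ so that $\min u=0$. If $g_i<0$, row $i$ would sum to less than one. A column with $u_j=0$ shows that $g_i\le1$. A column with $u_j>2$ is therefore zero, and it stays zero when $u_j$ is replaced by $2$. □

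For the rest of Sections 3 and 4, fix $\pi,\hat\pi$ with $\mathrm{TV}(\pi,\hat\pi)\le\varepsilon$. Let $a=\alpha^\circ(p,\pi)$ and $\hat a=\alpha^\circ(p,\hat\pi)$ have multipliers $(g,u)$ and $(\hat g,\hat u)$, chosen as above. Define
$$D=\hat a-a,\qquad \tau_i=\hat g_i-g_i,\qquad \mu_j=u_j-\hat u_j\in[-2,2],\qquad s_{ij}=\tau_i+\mu_j .$$
The rows of $D$ sum to zero, and $\bar D=\hat\pi-\pi$. With $x_{ij}=p_{ij}+g_i-u_j$, we have $a=x^+$ and $\hat a=(x+s)^+$. This gives three facts.

① $D_{ij}$ lies between $0$ and $s_{ij}$.

② If $s_{ij}\ge0$, then $D_{ij}=\min\{\hat a_{ij},s_{ij}\}$. If also $a_{ij}>0$, then $D_{ij}=s_{ij}$.

③ If $s_{ij}\le0$ and $\hat a_{ij}>0$, then $D_{ij}=s_{ij}$.

The class multipliers can move far under a small error. The next lemma shows that the row multipliers, on average, cannot.

**Lemma 5.**

*(a) For every real $\ell$,*
$$\mathbb E_i\Big[\mathbf 1\{\tau_i+\ell\ge0\}\sum_{j:\mu_j\ge\ell}D_{ij}\Big]\le\varepsilon,$$
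*and every entry counted in this expression is nonnegative.*

*(b) For every class $j$, $\mathbb E_iD_{ij}^+\le\varepsilon$ and $\mathbb E_iD_{ij}^-\le\varepsilon$.*

*(c) Some class $j_0$ has $\mu_{j_0}\le0$ and $D_{ij_0}\le\tau_i$ for all $i$. Moreover, $\mathbb E_i\tau_i^-\le\varepsilon$ and $\mathbb E_i\tau_i^+\le\varepsilon$.*

*Proof.* (a) Let $J=\{j:\mu_j\ge\ell\}$. If $\tau_i+\ell\ge0$, then by ① the entries of row $i$ in $J$ are nonnegative. Otherwise its entries outside $J$ are nonpositive. In both cases $\sum_{j\in J}D_{ij}\ge0$. The average of this sum over all rows is at most $\varepsilon$ by (1), and dropping rows cannot increase it.

(b) Take $\ell=\mu_j$ in (a), noting that $D_{ij}>0$ implies $\tau_i+\mu_j>0$. Exchanging $\pi$ and $\hat\pi$ gives the other bound.

(c) Choose $j_0$ with $u_{j_0}=0$. Then $\mu_{j_0}\le0$, $a_{ij_0}=p_{ij_0}+g_i$ and $\hat a_{ij_0}\le p_{ij_0}+\hat g_i$. So $D_{ij_0}\le\tau_i$, and (b) gives $\mathbb E_i\tau_i^-\le\varepsilon$. Exchange $\pi$ and $\hat\pi$ for the last bound. □

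The following lemma covers plug-in BGA, where $\nu=0$, as well as predictions from which a small discount has been taken.

**Lemma 6.** *Let $\nu\in[0,1]^k$, $b_{ij}=(\hat a_{ij}-\nu_j)^+$ and $v=\hat a-b$. If $\sum_j\nu_j\bar v_j\le2\varepsilon$, then every $q\in Q_\pi^\circ$ satisfies*
$$\mathrm{Reg}(b,q)\le22\varepsilon+2\sum_j\pi_j(\mu_j-\nu_j)^+ .$$

*Proof.* Put $\sigma_{ij}=s_{ij}-\nu_j$, so that $b=(x+\sigma)^+$. Convexity of $z\mapsto(z^+)^2$ gives $b_{ij}^2-a_{ij}^2\le2\sigma_{ij}b_{ij}$. Since $\sigma$ is a row term plus a column term, $\langle\sigma,a\rangle=\langle\sigma,q\rangle$. Therefore
$$\mathrm{Reg}(b,q)=\|b\|^2-\|a\|^2-2\langle b-a,q\rangle\le2\langle\sigma,b-a\rangle+2\langle\sigma-(b-a),q\rangle. \tag{2}$$

Each $b_{ij}-a_{ij}$ lies between $0$ and $\sigma_{ij}$, so
$$\sigma_{ij}-(b_{ij}-a_{ij})\le\sigma_{ij}^+\le\tau_i^++(\mu_j-\nu_j)^+ .$$
By Lemma 5(c), the last term of (2) is at most $2\varepsilon+2\sum_j\pi_j(\mu_j-\nu_j)^+$.

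For the other term, $b-a=D-v$ gives
$$\langle\sigma,b-a\rangle=\sum_j(\mu_j-\nu_j)(\hat\pi_j-\pi_j)-\langle s,v\rangle+\sum_j\nu_j\bar v_j .$$
The first sum is at most $5\varepsilon$ by (1), and the last is at most $2\varepsilon$. If $v_{ij}>0$ then $\hat a_{ij}>0$, so ③ gives $-s_{ij}v_{ij}\le|D_{ij}|v_{ij}$. By ① and (1), $\|D\|^2\le\langle s,D\rangle\le4\varepsilon$. Since $0\le v_{ij}\le\nu_j$, we also have $\|v\|^2\le2\varepsilon$. Thus $-\langle s,v\rangle\le\|D\|\|v\|\le3\varepsilon$, and $\langle\sigma,b-a\rangle\le10\varepsilon$. □

It remains to bound the sum in Lemma 6. This is done by grouping the classes by the size of $\mu_j$. For $y\ge2$, define
$$G(y)=\inf_{B,K>1}\Big[BK+\frac K{K-1}\Big(1+\frac{\ln 2y}{\ln B}\Big)\Big].$$
Taking $K=\ln\ln y$ and $B=\ln y/(\ln\ln y)^3$ gives $G(y)\le(1+o(1))\Lambda(y)$ as $y\to\infty$. Taking $B=K=2$ for bounded $y$ then shows that $G(y)=O(\Lambda(y))$ for all $y\ge2$.

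**Lemma 7.** *For every $y\ge2$,*
$$\sum_{j:\mu_j\ge1/y}\pi_j\mu_j\le\varepsilon\,G(y).$$

*Proof.* Fix $B,K>1$. Cover $[1/y,2]$ with at most $1+\ln(2y)/\ln B$ disjoint bands $[\ell,B\ell)$. The sum equals $\mathbb E_i\sum_{j:\mu_j\ge1/y}a_{ij}\mu_j$. Consider a pair $(i,j)$ with $\mu_j\in[\ell,B\ell)$.

If $\tau_i^->\ell/K$, then $\mu_j<BK\tau_i^-$. The rows of $a$ sum to one, so all such pairs, over all bands, contribute at most $BK\,\mathbb E_i\tau_i^-\le BK\varepsilon$.

If $\tau_i^-\le\ell/K$, then $\tau_i+\ell\ge0$ and $s_{ij}\ge(1-1/K)\mu_j$. By ②, $a_{ij}\mu_j\le\frac K{K-1}D_{ij}$. By Lemma 5(a), these pairs contribute at most $\frac K{K-1}\varepsilon$ per band. □

## 4 Adjusting Discounted

The previous section reduced regret to a sum over classes. In Section 4.1, this sum is bounded for plug-in BGA. In Section 4.2, DGA is introduced, which removes all terms with small $\mu_j$.

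### 4.1 Plug-in Bounded General Adjustment

**Theorem 8.** $R_{\rm BGA}(k,\varepsilon)\le\varepsilon\min\{2\sqrt k+26,\ 2G(1/\varepsilon)+24\}$.

*Proof.* By Lemma 6 with $\nu=0$, the regret is at most $22\varepsilon+2V$, where $V=\sum_j\pi_j\mu_j^+$. Classes with $\mu_j<\varepsilon$ contribute at most $\varepsilon$ to $V$. Lemma 7 with $y=1/\varepsilon$ then gives the second bound.

For the first bound, let $P_i=\sum_{j:\mu_j>0}D_{ij}^+$. If $a_{ij}>0$, then $\mu_j\le\tau_i^-+D_{ij}^+$. This follows from ② when $s_{ij}\ge0$ and is immediate otherwise. Hence $V\le\varepsilon+\mathbb E_iP_i$.

Number the classes with $\mu_j>0$ as $1,2,\dots$ in nondecreasing order of $\mu_j$. Put $f_j=1+\sqrt j$ on these classes and $f_j=0$ on the rest. We claim that
$$P_i\le\sum_jf_jD_{ij}\quad\text{for every } i. \tag{3}$$

If $\tau_i\ge0$, all numbered entries are nonnegative and (3) is clear. Suppose $\tau_i<0$, so that all unnumbered entries are nonpositive. If $P_i=0$, the whole row is zero. Otherwise let $c$ be the first numbered class with $D_{ic}>0$. The row sums to zero, so $f_j$ can be replaced by $f_j-\sqrt c$ in (3). There are then three contributions.

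- The classes $j\ge c$ have $D_{ij}\ge0$ and contribute at least $P_i$.
- The unnumbered classes contribute nonnegative amounts, and $j_0$ contributes at least $\sqrt c\,\tau_i^-$.
- The classes $j<c$ have $-\tau_i^-\le D_{ij}\le0$. They contribute at least $-\sqrt c\,\tau_i^-$, because

$$\sum_{j<c}(1+\sqrt j-\sqrt c)^+\le\int_0^c(1+\sqrt z-\sqrt c)^+\,dz=\sqrt c-\tfrac13 . \tag{4}$$

This proves (3). By (1), $\mathbb E_iP_i\le(1+\sqrt k)\varepsilon$, so $V\le(2+\sqrt k)\varepsilon$. □

### 4.2 Discounted General Adjustment

The sum in Lemma 6 is one-sided. It charges only for classes that exact BGA pushes down further than the procedure does. These classes are unknown, but it is affordable to push every class down a little.

**Definition 9** (Discounted General Adjustment (DGA)). *Let $\hat a=\alpha^\circ(p,\hat\pi)$. For each class $j$, let $\nu_j$ be the largest $\nu\in[0,1/m]$ such that*
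$$\mathbb E_i\min\{\hat a_{ij},\nu\}\le2\varepsilon .$$
*Put $b_{ij}=(\hat a_{ij}-\nu_j)^+$. DGA outputs the matrix with entries $b_{ij}+\frac1k\big(1-\sum_lb_{il}\big)$.*

Each discount can be found by sorting one column. The output rows are probability vectors, although their average need not be exactly $\hat\pi$.

**Theorem 10.** *The worst-case regret of DGA is at most $(2G(m)+22)\varepsilon$. This is $O(\varepsilon\Lambda(m))$, and it is at most $(2+o(1))\varepsilon\Lambda(m)$ as $m\to\infty$.*

*Proof.* The last step of DGA projects each row orthogonally onto the hyperplane of vectors summing to one. That hyperplane contains $q_i$, so it suffices to bound the regret of $b$.

The removed mass $v=\hat a-b$ has $\sum_j\bar v_j\le\min\{2k\varepsilon,1\}$. Therefore $\sum_j\nu_j\bar v_j\le\min\{2k\varepsilon,1\}/m\le2\varepsilon$, and Lemma 6 applies.

Consider a class with $0<\mu_j\le1/m$. For every row,
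$$\min\{\hat a_{ij},\mu_j\}\le D_{ij}^++\tau_i^- .$$
This follows from ② when $s_{ij}\ge0$, and from $\mu_j<\tau_i^-$ otherwise. By Lemma 5, the right side has average at most $2\varepsilon$. The definition of $\nu_j$ then gives $\nu_j\ge\mu_j$.

So only classes with $\mu_j>1/m$ contribute to the sum in Lemma 6. By Lemma 7, that sum is at most $\varepsilon G(m)$. □

## 5 Hard Datasets

In this section, Theorems 8 and 10 are shown to be tight. Section 5.1 gives two starting points, and Section 5.2 gives the main construction. It is used against every procedure in Section 5.3 and against plug-in BGA in Section 5.4. Section 5.5 discusses the scope of the results.

A dataset is described by types of rows and their *weights*, the fractions of the rows having each type. All weights are rational, so all datasets are finite.

### 5.1 Starting Points

**Proposition 11.** $R^*(k,\varepsilon)\ge\varepsilon/2$.

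*Proof.* Choose a rational $w\in[\varepsilon,2\varepsilon]$. Let $p$ have rows $e_1$ with weight $w$ and rows $e_2$ otherwise. Let $q=p$, and let $q'$ have all rows equal to $e_2$. Exact BGA outputs $q$ in the first case and $q'$ in the second. The midpoint $\hat\pi$ of the two class distributions is within $w/2\le\varepsilon$ of both. The two regrets of any output average at least $\|q-q'\|^2/4=w/2$. □

The larger constructions use a special class $0$, the *anchor*, to which $p$ gives no probability. Adjustment moves a little mass to the anchor, and this holds the other zero entries at zero.

**Lemma 12.** *Let $B>1$, and let each row $p_i$ be supported on a set $S_i$ not containing $0$. Let $\mu\ge0$ be a vector with $\mu_0=0$. Suppose that for every $i$,*
$$\sum_{j\in S_i}\mu_j\le\frac1B\qquad\text{and}\qquad L_{ij}:=p_{ij}-\mu_j-\frac1{B(|S_i|+1)}\ge0\quad(j\in S_i).$$
*Put $\rho_i=\sum_{j\in S_i}\mu_j/(|S_i|+1)$, and define $a(\mu)$ by*
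$$a_{i0}=\frac{|S_i|}{B(|S_i|+1)}+\rho_i,\qquad a_{ij}=L_{ij}+\rho_i\quad(j\in S_i),\qquad a_{ij}=0\quad\text{otherwise}.$$
*Then $a(\mu)$ is the BGA of $p$ for the class distribution $\bar a(\mu)$, and likewise for $a(0)$. The difference $d=a(\mu)-a(0)$ equals $\rho_i-\mu_j$ on $S_i\cup\{0\}$ and is zero elsewhere.*

*Proof.* The rows are nonnegative and sum to one. Take $g_i=a_{i0}$, $u_0=0$, and $u_j=1/B+\mu_j$ for $j\ne0$. Then $p_{ij}+g_i-u_j=a_{ij}$ on $S_i\cup\{0\}$. Elsewhere this quantity is nonpositive, because $g_i\le1/B$. Proposition 4 applies. The hypotheses for $\mu$ imply those for $0$, and subtraction gives $d$. □

Below, the estimate is always $\hat\pi=\bar a(0)$, so plug-in BGA outputs $\hat a=a(0)$. The truth is $q=a(\mu)+z$, where $z$ has zero row sums and zero column averages. Exact BGA then outputs $a(\mu)$, and
$$\mathrm{Reg}(\hat a,q)=\|d+z\|^2-\|z\|^2\ge2\langle d,z\rangle. \tag{5}$$

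### 5.2 Layered Datasets

The idea is to pass an error of mass $\delta$ through $T$ layers of classes. The class distribution changes mainly at the two ends, while regret is collected along the whole way.

**Classes.** Fix integers $T\ge2$ and $B\ge\max\{12,4T\}$. Fix sizes $r_1,\dots,r_{T+1}$ with $B\le r_t\le B^t$, and a number of copies $M\in\{1,B^4\}$.

Each copy has its own disjoint layers of classes $A_1,\dots,A_T$, with $|A_t|=r_t$. All copies share the anchor and a last layer $A_{T+1}$ of size $r_{T+1}$, called the *pool*. Any remaining classes are unused. Within a copy, $U_t$ is the uniform distribution on $A_t$. Write $U_*=U_{T+1}$.

**Predictions.** Let $\delta>0$ be rational, and put
$$\kappa_t=B^{-t-2},\qquad w_t=\delta/\kappa_t,\qquad W=\sum_{t=1}^Tw_t\le2\delta B^{T+2}.$$
Assume $MW\le\frac14$. In each copy, for $t\le T$ and $c\in A_t$, there are rows of type $(t,c)$ with weight $w_t/r_t$ and prediction
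$$\Big(1-\frac3B\Big)e_c+\frac3B\,U_{t+1}.$$
The remaining rows are *pool rows*. They have prediction $U_*$ and weight $w_*\ge\frac34$.

**Scenarios.** There is one scenario for each copy $h$. In scenario $h$, $\mu$ equals $\kappa_t$ on layer $t\le T$ of copy $h$, and is zero elsewhere.

Since $r_t\kappa_t\le B^{-2}$, the sum of $\mu$ over the support of any row is at most $2B^{-2}$. A row of type $(t,c)$ has
$$L_{ic}\ge\zeta:=1-\frac4B,\qquad L_{ij}\ge\frac1{Br_{t+1}}\quad(j\in A_{t+1}). \tag{6}$$
A pool row has $L_{ij}\ge(1-1/B)/r_{T+1}$. So Lemma 12 applies. Denote its matrices by $a^h$ and $d^h=a^h-\hat a$.

**Truth.** Set $q^h=a^h+z^h$, with the rows of $z^h$ given in Table 2.

| Row | Value of $z^h$ |
|---|---|
| type $(t,c)$ in copy $h$ | $\zeta\,\mathbf 1\{t\ge2\}(U_*-e_c)$ |
| pool row | $\frac\zeta{w_*}\sum_{t=2}^Tw_t(U_t-U_*)$, with $U_t$ from copy $h$ |
| type $(t,c)$ in another copy | $\frac\zeta{M-1}\big[\mathbf 1\{t\ge2\}(e_c-U_*)+B\,\mathbf 1\{t<T\}(U_*-U_{t+1})\big]$ |

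Table 2. The difference between the truth and exact BGA in scenario $h$. In the last line, $U_{t+1}$ belongs to the row's own copy. That line is absent when $M=1$.

**Lemma 13.** *The rows of $q^h$ are probability vectors and $\bar q^h=\bar a^h$. Moreover,*
$$\mathrm{TV}(\bar q^h,\hat\pi)\le\delta\Big(1+\frac{4T}B\Big),\qquad \mathrm{Reg}(\hat a,q^h)\ge2(T-1)\Big(1-\frac6B\Big)\delta .$$

*Proof.* Every row in Table 2 sums to zero. In the column averages, the first two lines cancel each other. The third line cancels within each copy, since $Bw_t=w_{t+1}$.

For nonnegativity, the first line removes at most $\zeta$ from class $c$, which (6) allows. The second removes at most $\frac13U_*$ from a pool row. The third removes at most $\frac B{M-1}U_{t+1}\le\frac1BU_{t+1}$, which (6) also allows. When $t<T$, its coefficient of $U_*$ is nonnegative.

The matrix $d^h$ vanishes outside copy $h$. On a row of type $(t,c)$ in that copy, $\rho_i$ depends only on $t$. Calling it $\rho_t$,
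$$0\le\rho_t\le\frac{\kappa_t+r_{t+1}\kappa_{t+1}}{r_{t+1}+2}\le\frac{2\kappa_t}B .$$
The row of $d^h$ is constant on $A_{t+1}$ and sums to zero, so it equals
$$\rho_te_0-(\kappa_t-\rho_t)e_c+(\kappa_t-2\rho_t)U_{t+1}. \tag{7}$$
Since $w_t\kappa_t=\delta$, the column averages telescope:
$$\bar d^h=\delta(U_*-U_1)+\sum_{t=1}^Tw_t\rho_t\,(e_0+U_t-2U_{t+1}).$$
Together with $w_t\rho_t\le2\delta/B$, this gives the bound on total variation.

For $t\ge2$, the dot product of (7) with $\zeta(U_*-e_c)$ is at least $\zeta(\kappa_t-\rho_t)\ge(1-6/B)\kappa_t$. Summing with weights $w_t$ and using (5) gives the bound on regret. □

### 5.3 A Lower Bound for Every Procedure

With only one copy, a procedure could guard against the scenario. With many copies it does not know which one is affected. The last line of Table 2 makes the average truth so close to $\hat a$ that guarding is of almost no use.

**Theorem 14.** *$R^*(k,\varepsilon)=\Theta(\varepsilon\Lambda(m))$ for all $k\ge2$ and $0<\varepsilon\le\frac12$. As $m\to\infty$,*
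$$R^*(k,\varepsilon)=(2+o(1))\,\varepsilon\,\frac{\ln m}{\ln\ln m}.$$

*Proof.* Theorem 10 gives the upper bounds, and Proposition 11 gives the lower bound for bounded $m$. For large $m$, take
$$B=\lfloor\ln m\rfloor,\qquad T=\Big\lfloor\frac{\ln m}{\ln B}\Big\rfloor-7,\qquad r_t=B^t,\qquad M=B^4 .$$
Then $B^{T+7}\le m$, $T=(1+o(1))\Lambda(m)$ and $T/B\to0$. Choose a rational $\delta$ between $\varepsilon/(1+5T/B)$ and $\varepsilon/(1+4T/B)$.

The construction uses at most $1+2MB^T+B^{T+1}\le B^{T+5}\le k$ classes. Also $MW\le2\varepsilon B^{T+6}\le2/B\le\frac14$. By Lemma 13, every scenario has error at most $\varepsilon$.

The procedure receives the same input in all scenarios. Let $\tilde q=\frac1M\sum_hq^h$. Expanding squares shows that every output $b$ satisfies
$$\frac1M\sum_h\mathrm{Reg}(b,q^h)=\frac1M\sum_h\mathrm{Reg}(\hat a,q^h)+\|b-\tilde q\|^2-\|\hat a-\tilde q\|^2. \tag{8}$$
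We show that $\|\hat a-\tilde q\|^2\le2\delta$.

On a row of type $(t,c)$, the multiples of $e_c-U_*$ in Table 2 cancel when averaged over $h$. What remains of $\tilde q-\hat a$ is $1/M$ times the sum of (7) and $\zeta B\,\mathbf 1\{t<T\}(U_*-U_{t+1})$. Its Euclidean length is at most
$$\frac1M\Big(2\kappa_t+B\sqrt{2/r_{t+1}}\Big)\le\frac{2B^{(1-t)/2}}M .$$
Over all copies, these rows contribute at most
$$\sum_{t=1}^TMw_t\,\frac{4B^{1-t}}{M^2}=\frac{4TB^3\delta}M\le\delta .$$

On a pool row, $\tilde q-\hat a=(\zeta/w_*)\,y$, where $y=\sum_{t=2}^Tw_t(\tilde U_t-U_*)$ and $\tilde U_t$ is uniform on the union of all copies of layer $t$. The positive entries of $y$ equal $\delta B^2/M$. The negative entries have size at most $W/B^{T+1}\le2\delta B$. Also $\sum_j|y_j|\le2W\le1/(2M)$. Hence $\sum_jy_j^2\le\delta B/M$, and the pool rows contribute at most $\delta B/(Mw_*)\le\delta$.

By (8) and Lemma 13, the average regret of every output is at least
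$$2(T-1)(1-6/B)\delta-2\delta=(2-o(1))\,\varepsilon\Lambda(m).$$
The same holds in expectation for a random output. Some scenario has regret at least as large as the average. □

### 5.4 A Larger Lower Bound for Plug-in BGA

Plug-in BGA does not guard against any scenario. One copy with narrow layers is therefore enough, and it needs far fewer classes.

**Theorem 15.** *$R_{\rm BGA}(k,\varepsilon)=\Theta(\varepsilon\min\{\sqrt k,\Lambda(1/\varepsilon)\})$ for all $k\ge2$ and $0<\varepsilon\le\frac12$. For every fixed $k$,*
$$2\sqrt k-3\le\liminf_{\varepsilon\to0}\frac{R_{\rm BGA}(k,\varepsilon)}\varepsilon\le\limsup_{\varepsilon\to0}\frac{R_{\rm BGA}(k,\varepsilon)}\varepsilon\le2\sqrt k+26 .$$

*Proof.* The upper bounds are Theorem 8.

*The rate.* Let $X=\min\{\sqrt k,\Lambda(1/\varepsilon)\}$. Proposition 11 covers bounded $X$. For large $X$, take $T=\lfloor X/4\rfloor$, $B=6T$, $r_t=B$, $M=1$ and a rational $\delta\in[\varepsilon/2,3\varepsilon/5]$.

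This uses $1+6T(T+1)\le k$ classes. We have $B\le\ln(1/\varepsilon)$ and $T+3\le\Lambda(1/\varepsilon)$, so $B^{T+3}\le1/\varepsilon$ and $W\le2/B\le\frac14$. Lemma 13 gives error at most $\varepsilon$ and regret at least $(T-1)\varepsilon/2$.

*The constant.* The case $k=2$ follows from Proposition 11, so let $N=k-2\ge1$. The layers are now replaced by overlapping windows. Use the classes $0,1,\dots,N$ and one further class $*$. For $1\le c\le N$, put
$$I_c=\{j:1\le j<c,\ \sqrt j>\sqrt c-1\}.$$
Consider the random walk that steps from $c$ to a uniform element of $I_c\cup\{0\}$ and stops at $0$. Its expected length from $c$ satisfies
$$F(c)=1+\frac1{|I_c|+1}\sum_{j\in I_c}F(j).$$

We show by induction that $F(c)\ge\sqrt c-\frac13$. The integrand in (4) is nondecreasing and equals $1$ at $c$, so
$$\sum_{j\in I_c}(1+\sqrt j-\sqrt c)\ge\sqrt c-\tfrac43 .$$
The induction hypothesis turns this into $\sum_{j\in I_c}F(j)\ge(|I_c|+1)(\sqrt c-\frac43)$, as required.

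Let $\gamma_c$ be the probability that the walk started at $N$ visits $c$. Let $Y_c$ be the uniform distribution on $I_c\cup\{0\}$. Counting the steps and adding up their increments gives
$$\sum_c\gamma_c=F(N),\qquad \sum_c\gamma_c(Y_c-e_c)=e_0-e_N. \tag{9}$$

Take a large integer $B$. Put $\mu_c=B^{c-N-2}$ for $1\le c\le N$, and $\mu_0=\mu_*=0$. A row of type $c$ predicts $2/B$ for each class in $I_c$ and gives the rest to $c$. All other rows predict $e_*$. Lemma 12 applies. Write $a_c$ and $d_c$ for the rows of $a(\mu)$ and $d$ of type $c$. As $B\to\infty$,
$$a_{cc}\to1,\qquad d_c/|d_{cc}|\to Y_c-e_c .$$

Give type $c$ the weight $\delta\gamma_c/|d_{cc}|$, where $\delta$ is rational and small enough that these weights total at most $\frac14$. To form $q$ from $a(\mu)$, move the mass $a_{cc}$ from $c$ to $*$ in each row of type $c$. Restore the column averages by the opposite move, spread equally over the remaining rows. Each of those rows gives up at most $\frac13$ from class $*$, so $q$ is valid.

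By (5), the regret is at least $2\delta\sum_c\gamma_ca_{cc}$. The ratio $\mathrm{TV}(\bar q,\hat\pi)/\delta$ does not depend on $\delta$, and by (9) it tends to $1$ as $B\to\infty$. Letting first $\varepsilon\to0$ and then $B\to\infty$, the lower limit is at least
$$2F(N)\ge2\sqrt{k-2}-\tfrac23\ge2\sqrt k-3 .$$
□

### 5.5 Scope of the Bounds

**One-hot Labels.** The lower bounds also hold when $q$ must consist of one-hot labels. Every class distribution $\pi$ above is rational, so the rows can be repeated until $n\pi$ is integral. By the integrality of the transportation polytope, $Q^\circ_\pi$ is then the convex hull of its one-hot matrices. For fixed $\pi$, regret is affine in $q$. Some one-hot matrix therefore has at least the same regret.

**The Benchmark.** Regret measures lost benefit relative to exact BGA. The harm relative to not adjusting at all is at most $4\varepsilon$. Indeed, $\hat a_{ij}-p_{ij}\ge\hat g_i-\hat u_j$, with equality where $\hat a_{ij}>0$. With (1), this gives $\langle\hat a-p,q-\hat a\rangle\ge-2\varepsilon$, and so
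$$\|p-q\|^2-\|\hat a-q\|^2\ge\|p-\hat a\|^2-4\varepsilon .$$

**Log Loss.** Theorem 10 does not extend to all proper scoring rules. Define regret for log loss in the same way, with BGA minimizing KL divergence and with outputs required to be probabilities.

Take $k-1$ equally weighted row types of total weight $w$, where type $j$ predicts $(e_j+e_{j+1})/2$. Let all other rows have prediction and label $e_1$. In one scenario every type $j$ has label $j$, and in the other it has label $j+1$. In each scenario the labels are the only matrix in $Q_\pi^\circ$ supported within the support of $p$, so exact BGA has zero loss.

The two class distributions are at distance $w/(k-1)$, and any output has average loss at least $w\ln2$ over the two scenarios. Taking $\hat\pi$ at the midpoint, every procedure has worst-case regret at least $\min\{1,2(k-1)\varepsilon\}\ln2$.

## 6 Conclusion

The guarantee for BGA in [Heiser, 2018] assumes an exact class distribution. This paper determined, for Brier score and in the worst case, how much is lost when that distribution is only known within total variation distance $\varepsilon$.

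The best possible regret is $(2+o(1))\varepsilon\ln m/\ln\ln m$ as $m=\min\{k,1/\varepsilon\}$ grows. In particular, no procedure has regret $O(\varepsilon)$ uniformly in the number of classes. When $k\ge1/\varepsilon$, plug-in BGA already attains the optimum, including its leading constant. For fixed $k$ and vanishing error, it pays $(2\sqrt k+O(1))\varepsilon$. DGA attains the optimum in both regimes, provided it is given a bound on the error.

These are worst-case results, and no experiments were run. The hard datasets have very unequal class frequencies, and the $\sqrt k$ regime requires an error that is exponentially small in $\sqrt k$. It remains open how the rates change for balanced classes, and what the exact rates are for other proper scoring rules.
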